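# The Largest Gain of Multiple-Try over Sequential Independent Sampling with Non-identical Proposals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $k$ proposal distributions that do not depend on the current state, one can draw a trial from each and make one Multiple-Try Metropolis move, or make $k$ independent Metropolis–Hastings moves in a fixed order. Yang and Liu proved that the sequential scheme is at least as fast when the importance weight functions have a common maximizer, and left the general comparison open. We compare the two spectral gaps, each defined as one minus the spectral radius on mean-zero $L^2$ functions. We prove that the supremum, over all targets and proposals, of the multiple-try gap divided by the sequential gap lies between $k/8$ and $k/8+2$. The sequential scheme is never slower for $k\le3$ and can be slower for every $k\ge6$. The cases $k=4,5$ remain open. The same argument gives the best constant in the bound on the norm of a systematic-scan Gibbs sweep in terms of the gap of a weighted random scan.

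## 1 Introduction

### 1.1 Multiple tries versus repeated single tries

The Multiple-Try Metropolis method (Liu et al., 2000) draws $k$ trials, selects one according to its weight, and then accepts or rejects it. When the proposals ignore the current state, it is called the Multiple-Try Metropolis Independent sampler (MTM-IS). One iteration uses as many target evaluations as $k$ steps of the independent Metropolis–Hastings (IMH) algorithm, whose spectrum was described by Liu (1996), Smith and Tierney (1996) and Atchadé and Perron (2007).

For identically distributed trials, Yang and Liu (2023) found the exact rate of MTM-IS and showed that $k$ IMH steps are at least as fast. Kurennoy et al. (2026) extended the comparison to the output laws of chains started from the proposal, and Bertholom et al. (2026) ranked MTM-IS against two other multiple-try schemes. For general trials, Pozza and Zanella (2024) bounded the gap of any reversible multiproposal sampler by $k$ times that of the Metropolis–Hastings chain with the averaged proposal.

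### 1.2 Non-identical proposals

One reason to use several trials is that they can come from different distributions $p_1,\dots,p_k$ (Casarin et al., 2013). Yang and Liu (2023, Section 5.3) compared this form of MTM-IS with the *sequential IMH* sampler, which makes one IMH step with each proposal in turn. They proved that the sequential sampler is at least as fast if the $k$ weight functions attain finite suprema at a common point. Without this condition their theorem orders only two upper bounds, and they left the comparison of the true rates open. Their simulations, which used two distinct proposals, showed little difference. The later results above do not answer the question, since none concerns a product of different IMH kernels.

### 1.3 Scan order in Gibbs sampling

The closest known results concern Gibbs samplers with $N$ coordinates. Roberts and Rosenthal (2016) and He et al. (2016) gave examples in which systematic scan is much slower than random scan. Improving on Chlebicka et al. (2025), Gaitonde and Mossel (2024) showed that one minus the norm of a sweep is at least a constant multiple of $1/N$ times the gap of one uniform random-scan step. These results compare a product of projections with their average. IMH kernels are usually not projections, and MTM-IS is usually not their average.

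### 1.4 Results

Let $\gamma_M$ and $\gamma_S$ be the $L^2$ spectral gaps of MTM-IS and sequential IMH, as defined in Section 2. Let $\Gamma_k$ be the supremum of $\gamma_M/\gamma_S$ over all targets and all ordered lists of $k$ proposals that dominate the target and have $\gamma_S>0$. We prove that

$$
\frac k8<\Gamma_k\le\frac k8+2\quad(k\ge1),\qquad \Gamma_k=1\quad(k\le3),\qquad \Gamma_k>1\quad(k\ge6).\tag{1}
$$

Thus the common-maximizer condition can be dropped for up to three trials, while for many trials the comparison can fail by an unbounded factor. The examples reaching $k/8$ use a particular order of the proposals. A ratio of $k/(2\pi^2)$ is possible against all fixed orders at once. Against $k$ IMH steps with independently and uniformly chosen proposals, the ratio is bounded by a constant.

Section 2 expresses both samplers through the same spectral families. Section 3 proves the upper bounds, and Section 4 constructs the examples. Section 5 treats random orders and Gibbs samplers, and Section 6 concludes. Three proofs are given in the Appendix.

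## 2 Spectral Analysis of the Two Samplers

### 2.1 Notations

We write $\mu$ for the target on a measurable space $\mathcal X$ and keep $\pi$ for the number. We assume $\mu\ll p_j$ and put $w_j=d\mu/dp_j$. The weights need not be bounded. For independent $Y_j\sim p_j$, set

$$
W_j=w_j(Y_j),\qquad S=\sum_jW_j,\qquad S_j=S-W_j,\qquad \theta_j=\mathbb E[W_j/S],
$$

with $0/0=0$. Thus $\theta_j$ is the probability that trial $j$ is selected, and $\sum_j\theta_j\le1$.

Transition operators act on the complex Hilbert space $\mathcal H=L^2_0(\mu)$ of mean-zero functions. Inequalities between operators refer to their quadratic forms. The spectral radius $r(P)$ on $\mathcal H$ is the convergence rate of $P$ in $\chi^2$-distance, and we call $1-r(P)$ its *gap*. On a finite space with a positive target, $r(P)$ is also the exact rate in total variation.

### 2.2 Description of the algorithms

**Algorithm 1** (MTM-IS, from state $x$).

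1. Draw $y_j\sim p_j$ independently for $j=1,\dots,k$. If all weights $w_j(y_j)$ vanish, stay at $x$.
2. Choose $J=j$ with probability proportional to $w_j(y_j)$.
3. With $s=\sum_{i\ne J}w_i(y_i)$, move to $y_J$ with probability $\min\{1,(w_J(y_J)+s)/(w_J(x)+s)\}$.

**Algorithm 2** (Sequential IMH, from state $x$). For $j=1,\dots,k$ in turn, draw $y\sim p_j$ and replace $x$ by $y$ with probability $\min\{1,w_j(y)/w_j(x)\}$.

Let $A$ be the kernel of Algorithm 1 and $K_j$ the IMH kernel with proposal $p_j$. We write

$$
r_M=r(A),\quad r_S=r(K_1\cdots K_k),\quad \gamma_M=1-r_M,\quad\gamma_S=1-r_S .
$$

Multiplying the selection and acceptance probabilities shows, as in Yang and Liu (2023), that the accepted moves of $A$ have the kernel

$$
\mu(dy)\sum_{j=1}^k\mathbb E\frac1{\max\{w_j(x),w_j(y)\}+S_j}.\tag{2}
$$

In particular, $A$ is reversible. The kernel of $K_j$ is the case of a single trial.

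We say that the list $p_1,\dots,p_k$ *has $b$ runs* if some cyclic shift of it can be cut into $b$ consecutive stretches, with a constant proposal on each. One can always take $b=k$. Cyclic shifts change neither $r_M$ nor $r_S$.

### 2.3 Decomposition of the transition operators

For $t>0$, let $Q_{j,t}$ be the orthogonal projection of $\mathcal H$ onto the mean-zero functions that vanish outside $\{w_j<t\}$. These projections are left-continuous in $t$ and increase from $0$ to $I$. Hence there is a self-adjoint operator $T_j$, possibly unbounded, with $Q_{j,t}=\mathbf 1\{T_j<t\}$. Define

$$
\kappa_j(t)=\mathbb E(1-W_j/t)_+,\qquad \psi_j(t)=\mathbb E\frac{W_j}{\max\{W_j,t\}+S_j}.
$$

**Theorem 1.** *We have $K_j=\kappa_j(T_j)$ and $I-A=\sum_j\psi_j(T_j)$. Moreover, $0\le K_j\le I$ and $0\le\psi_j(T_j)\le\theta_jI$, so that $0\le A\le I$.*

*Proof.* For $E=\{w_j<t\}$ and $g\in\mathcal H$,

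$$
\frac12\int_E\int_E|g(x)-g(y)|^2\mu(dx)\mu(dy)=\mu(E)\langle g,Q_{j,t}g\rangle,
\qquad \mu(E)=\mathbb E[W_j;W_j<t].
$$

Insert $(s+S_j)^{-1}=\int_s^\infty(t+S_j)^{-2}dt$ into (2). Since $W_j$ and $S_j$ are independent, the Dirichlet form of $A$ is

$$
\langle g,(I-A)g\rangle=\sum_j\int_0^\infty\langle g,Q_{j,t}g\rangle\,\mathbb E\frac{W_j\mathbf 1\{W_j<t\}}{(t+S_j)^2}\,dt .
$$

The integral of the expectation over $t\in(s,\infty)$ is $\psi_j(s)$. By the spectral theorem, the $j$th summand is therefore $\langle g,\psi_j(T_j)g\rangle$. With $S_j=0$, the same calculation gives $I-K_j=(1-\kappa_j)(T_j)$. The inequalities follow from $0\le\kappa_j\le1$ and $0\le\psi_j\le\theta_j$. ∎

Yang and Liu (2023) proved the next inequality at $t_j=\sup w_j$ by induction. We need it at all levels.

**Lemma 1.** *For all $t_1,\dots,t_k>0$, we have $1-\sum_j\psi_j(t_j)\ge\prod_j\kappa_j(t_j)$.*

*Proof.* By independence, it suffices to prove the pointwise inequality

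$$
1-\sum_j\frac{W_j}{\max\{W_j,t_j\}+S_j}\ge\prod_j(1-W_j/t_j)_+ .
$$

Both sides equal $1$ if $S=0$, and the left side is never negative. After discarding zero weights, we may thus assume $0<W_j<t_j$ for all $j$. Put $a_j=W_j/S$ and $o_j=W_j/(t_j-W_j)$. By the Cauchy–Schwarz inequality, the left side is

$$
\sum_j\frac{a_j^2}{a_j+o_j}\ge\frac1{1+\sum_jo_j}\ge\prod_j\frac1{1+o_j},
$$

and the last product is the right side. ∎

Suppose that the list has runs $J_1,\dots,J_b$, and define

$$
B_i=\prod_{j\in J_i}K_j,\qquad\Phi_i=\sum_{j\in J_i}\psi_j(T_j),\qquad\vartheta_i=\sum_{j\in J_i}\theta_j .
$$

Within a run, all the $T_j$ coincide. Apply Lemma 1 with a common level on $J_i$, and let the other levels tend to infinity. Together with Theorem 1, this gives

$$
0\le B_i\le I,\qquad 0\le\Phi_i\le I-B_i,\qquad\Phi_i\le\vartheta_iI,\qquad\sum_i\vartheta_i\le1.\tag{3}
$$

Call $\omega$ a *vector mixture* if it is a finite convex combination of functionals $X\mapsto\langle g,Xg\rangle$ with $\|g\|=1$. For each run, $\omega$ turns the spectral measure of its operator $T_j$ into a probability law on $(0,\infty)$. Draw one level per run, independently, from these laws. Averaging Lemma 1 over the levels gives

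$$
r_M\ge\omega(A)\ge\prod_{i=1}^b\omega(B_i).\tag{4}
$$

## 3 Convergence Rates and Algorithmic Comparison

We use the following result of Berberian (1962). The bounded operators on a Hilbert space have an isometric unital $*$-representation in which every approximate eigenvalue becomes an eigenvalue. This representation preserves operator inequalities. Every spectral value of maximal modulus is an approximate eigenvalue.

Let $B_1,\dots,B_b$ be positive operators with $r=r(B_1\cdots B_b)=r(B_b\cdots B_1)>0$. When deducing bounds on $r$ from norms and operator inequalities, we may therefore assume that there are nonzero vectors with

$$
f_i=B_if_{i-1}\quad(1\le i\le b),\qquad f_b=\lambda f_0,\qquad|\lambda|=r.\tag{5}
$$

### 3.1 At most three runs

The following arithmetic–geometric mean inequality is proved in the Appendix. See Bhatia and Kittaneh (1990) for two factors, and Recht and Ré (2012) for the failure of such inequalities for long products.

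**Lemma 2.** *Bounded positive operators $B_1,B_2,B_3$ satisfy $r(B_1B_2B_3)\le\sup_\omega\omega(B_1)\omega(B_2)\omega(B_3)$, where $\omega$ ranges over vector mixtures.*

**Theorem 2.** *If the list of proposals has at most three runs, then $r_S\le r_M$. In particular, this holds whenever $k\le3$.*

*Proof.* Combine (4) with Lemma 2, adding identity factors if $b<3$. ∎

**Remark 1.** Suppose that two proposals are each used $k/2$ times, as in the simulations of Yang and Liu (2023). Theorem 2 applies if equal proposals are grouped together. If they alternate, Lemma 2 and (4) with $b=k$ give $r_S=r(K_1K_2)^{k/2}\le r_M$ as well.

### 3.2 A bound for arbitrary proposals

By (5), the lines spanned by the $f_i$ form a closed polygon in projective space. If the sequential sampler is slow, this polygon is short. A line near its center then supplies a test function showing that MTM-IS is also slow.

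For unit vectors, put $d(u,v)=\arccos|\langle u,v\rangle|$. This is the Fubini–Study distance, a geodesic metric on complex lines. The next lemma is proved in the Appendix.

**Lemma 3.** *Let $e_1,\dots,e_b$ be unit vectors, let $e_0=e_b$, and put $\ell=\sum_id(e_{i-1},e_i)$. If $\vartheta_i\ge0$ and $\sum_i\vartheta_i\le1$, then some unit vector $g$ satisfies*

$$
\sum_i\vartheta_i\sin^2d(g,e_i)\le\ell^2/16 .
$$

**Proposition 3.** *Let operators $B_i,\Phi_i$, $1\le i\le b$, on a complex Hilbert space satisfy (3) and $\sum_i\Phi_i\ge\gamma I$, where $\gamma\ge0$. Put $L=-\log r(B_1\cdots B_b)$. Then $\gamma\le(1+b/8)L$. If the $B_i$ are orthogonal projections, then $\gamma\le bL/8$.*

*Proof.* We may assume $L<\infty$. Take the vectors (5), and set

$$
e_i=f_i/\|f_i\|,\qquad d_i=d(e_{i-1},e_i),\qquad s_i^2=\langle e_i,(I-B_i)e_i\rangle .
$$

Fix $i$ and write $M_q=\langle e_{i-1},B_i^qe_{i-1}\rangle>0$ for $q=1,2,3$. Then

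$$
\cos^2d_i=M_1^2/M_2,\qquad s_i^2=1-M_3/M_2,\qquad M_2=\|f_i\|^2/\|f_{i-1}\|^2 .
$$

We use $x^2\le-\log\cos^2x$ on $[0,\pi/2)$, the bound $1-x\le-\log x$, and the Cauchy–Schwarz inequality $M_2^2\le M_1M_3$. They give

$$
d_i^2+2s_i^2\le\log\frac{M_2^3}{M_1^2M_3^2}\le-\log M_2 .
$$

The right side telescopes when summed over $i$. With $D^2=\sum_id_i^2$ and $V^2=\sum_is_i^2$, we obtain

$$
D^2+2V^2\le2L.\tag{6}
$$

Split any unit vector $g$ into its components parallel and orthogonal to $e_i$. Apply $\Phi_i\le I-B_i$ to the first and $\Phi_i\le\vartheta_iI$ to the second. This gives $\|\Phi_i^{1/2}g\|\le s_i+\sqrt{\vartheta_i}\sin d(g,e_i)$. By Minkowski's inequality,

$$
\sqrt\gamma\le V+\Big(\sum_i\vartheta_i\sin^2d(g,e_i)\Big)^{1/2}.\tag{7}
$$

The vectors $e_0$ and $e_b$ span the same line, so we can choose $g$ by Lemma 3. Since $\ell\le\sqrt b\,D$,

$$
\gamma\le\Big(V+\frac{\sqrt b}4D\Big)^2\le\Big(\frac12+\frac b{16}\Big)(2V^2+D^2)\le\Big(1+\frac b8\Big)L .
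$$

For projections, $V=0$, and hence $\gamma\le bD^2/16\le bL/8$. ∎

**Theorem 4.** *If the list of proposals has $b$ runs, then*

$$
r_S\le\exp\Big(-\frac{\gamma_M}{1+b/8}\Big)\qquad\text{and}\qquad\gamma_M\le\Big(\frac b8+2\Big)\gamma_S .
$$

*In particular, $\Gamma_k\le k/8+2$.*

*Proof.* We have $\sum_i\Phi_i=I-A\ge\gamma_MI$, so Proposition 3 gives the first inequality. The second follows from $1-e^{-x}\ge x/(1+x)$ and $\gamma_M\le1$. ∎

### 3.3 Equal selection probabilities

For slowly mixing chains whose trials are selected equally often, the leading constant improves from $1/8$ to $1/(2\pi^2)$. Put

$$
c_k=\frac1{2k\sin^2(\pi/k)},\qquad\text{so that}\qquad c_k>\frac k{2\pi^2}\quad\text{and}\quad c_k\sim\frac k{2\pi^2}.
$$

**Proposition 5.** *Suppose that $k\ge2$, that $\theta_j=1/k$ for all $j$, and that $L=-\log r_S<1/(2c_k)$. Then*

$$
\gamma_M\le\Big(1+\frac{c_k}{1-2c_kL}\Big)L .
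$$

The proof is in the Appendix. Example 2 below shows that the constant $1/(2\pi^2)$ cannot be lowered.

## 4 Extremal Examples

### 4.1 Modes joined by a small bridge

Our examples have finitely many *modes* $i$, of unnormalized masses $m_i>0$, and one *bridge* state $*$ of mass $c$. Each proposal has the form

$$
q_i=h_i\,\mu(\,\cdot\mid\{*,i\})+(1-h_i)\delta_*,\qquad0<h_i\le1,
$$

and every $q_i$ occurs in the list at least once.

These proposals do not dominate $\mu$. We define their kernels by (2), with infinite weight outside the support. This loses nothing. The proposals $(1-\eta)q_i+\eta\mu$ are strictly positive, and by (2) their kernels converge to the ones just defined as $\eta\downarrow0$. Eigenvalues of finite matrices are continuous. Every ratio of gaps found below is therefore a limit of ratios for strictly positive proposals.

We use unnormalized weights. Under $q_i$, mode $i$ has weight $(m_i+c)/h_i$, and the weight of the bridge is no larger. The only moves of the corresponding IMH step are

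$$
i\to*\ \text{ with probability }\frac{h_ic}{m_i+c},\qquad *\to i\ \text{ with probability }\frac{h_im_i}{m_i+c}.\tag{8}
$$

By (2), MTM-IS also moves only between the bridge and a mode, and

$$
A(i,*)=c\rho_i,\qquad A(*,i)=m_i\rho_i,\qquad\rho_i=\sum_{j:\,p_j=q_i}\mathbb E\frac1{(m_i+c)/h_i+S_j}.\tag{9}
$$

Let $P(c)$ be the transition matrix of either algorithm. Its entries are rational in $c$ and regular at $0$. At $c=0$, the modes are absorbing and the bridge is transient. Hence $1$ is a semisimple eigenvalue of $P(0)$, with eigenprojection $\Pi=\lim_nP(0)^n$.

By first-order perturbation theory (Kato, 1976, Chapter II, Section 2.3), the eigenvalues of $P(c)$ near $1$ are $1+c\zeta+o(c)$, where $\zeta$ ranges over the eigenvalues of

$$
G=P'(0)\Pi\quad\text{restricted to the modes}.
$$

The matrix $G$ is a Markov generator. It records the rate of leaving a mode for the bridge and the mode in which the chain is then absorbed. It is irreducible in all our examples, so

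$$
1-r(P(c))=c\,\operatorname{gap}(G)+o(c),\tag{10}
$$

where $\operatorname{gap}(G)$ is the least real part of a nonzero eigenvalue of $-G$.

For MTM-IS, evaluate $\rho_i$ at $c=0$ and put $\varphi_i=m_i\rho_i$. A trial from $q_i$ then has weight $m_i/h_i$ with probability $h_i$, and weight $0$ otherwise. Thus $\varphi_i$ is the probability of selecting a trial from $q_i$. If some $h_i=1$, then $\sum_i\varphi_i=1$, and the generator is

$$
G_M(i,i')=\rho_i(\varphi_{i'}-\mathbf 1\{i=i'\}).\tag{11}
$$

### 4.2 Reaching the constant $1/8$

**Theorem 6.** *Let $k\ge6$ and $n=\lfloor k/2\rfloor$. For every $\delta>0$, there are a positive target on $n+2$ states and a list of $k$ strictly positive proposals such that*

$$
\frac{\gamma_M}{\gamma_S}>\frac{n^2}{4(n-1)}-\delta .
$$

The construction has two heavy modes and $n-1$ light ones. MTM-IS almost never selects a light mode, so it crosses the bridge directly between the heavy modes. The sequential sampler is caught by each light mode in turn and has to perform a random walk through all of them.

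*Proof.* We do the calculation for any $n\ge1$, $\alpha\in(0,1)$ and $h\in(0,1]$. Take modes $0,\dots,n$ with

$$
m_0=\alpha,\qquad m_n=1-\alpha,\qquad m_1=\dots=m_{n-1}=\varepsilon .
$$

Let $h_0=h$ and $h_i=1$ for $i\ge1$. Use the list of $2n$ proposals

$$
q_0,\ q_1,\dots,q_{n-1},\ q_n,\ q_{n-1},\dots,q_1.\tag{12}
$$

For odd $k$, repeat the final $q_1$. This does not change the sequential kernel, because the IMH step with proposal $q_1$ is a projection.

*Sequential IMH.* By (8), each occurrence of $q_i$ in (12) sends the chain from $i$ to the bridge at rate $h_i/m_i$, in units of $c$. At $c=0$, the chain is then absorbed by the next mode in the cyclic list. The one exception is mode $0$, which absorbs it with probability $h$ and otherwise leaves it to mode $1$.

The generator $G_S$ is therefore a birth–death generator with masses $m_i$. Its conductance is $h$ on the edge $\{0,1\}$ and $1$ on every other edge. The total resistance is $R=1/h+n-1$.

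Let $u(i)$ be the resistance between $0$ and $i$. Its Dirichlet energy is $R$, while $\min_a\sum_im_i(u(i)-a)^2\ge\alpha(1-\alpha)R^2$. The variational formula for the gap gives

$$
\operatorname{gap}(G_S)\le\frac1{\alpha(1-\alpha)R}.\tag{13}
$$

*MTM-IS.* Set $c=0$ and let $\varepsilon\downarrow0$. The total weight $S$ converges in law to $1-\alpha+(\alpha/h)\xi$, where $\xi$ is Bernoulli$(h)$. By (9), the limiting rates satisfy

$$
\rho_0=\frac1{\alpha/h+1-\alpha},\qquad\rho_n=\mathbb E\frac1S\ge\rho_0,\qquad\rho_i\ge2\rho_n\quad(0<i<n).
$$

The limiting selection probabilities are

$$
\varphi_0=\frac{h\alpha}{\alpha+h(1-\alpha)},\qquad\varphi_n=1-\varphi_0,\qquad\varphi_i=0\quad(0<i<n).
$$

By (11), the limit of $-G_M$ is block triangular. Its eigenvalues are $0$, $\rho_0\varphi_n+\rho_n\varphi_0$, and $\rho_1,\dots,\rho_{n-1}$. The second of these is at most $\rho_n$, so it is the least nonzero one. Hence

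$$
\lim_{\varepsilon\downarrow0}\operatorname{gap}(G_M)=\rho_0\varphi_n+\rho_n\varphi_0=\frac{\varphi_0(1-\varphi_0)}{\alpha(1-\alpha)} .
$$

*Comparison.* Together with (10) and (13), this yields

$$
\liminf_{\varepsilon\downarrow0}\ \lim_{c\downarrow0}\frac{\gamma_M}{\gamma_S}\ge\varphi_0(1-\varphi_0)\Big(\frac1h+n-1\Big).\tag{14}
$$

As $\alpha\uparrow1$, we have $\varphi_0\to h$, and the right side tends to $(1-h)(1+(n-1)h)$. For $n\ge3$, the choice $h=(n-2)/(2n-2)$ makes this equal to $n^2/(4(n-1))$. Finally, perturb the proposals as in Section 4.1. ∎

For $n\ge3$, we have $n^2/(4(n-1))>(n+1)/4\ge\max\{1,k/8\}$. At $k=6$ the value is $9/8$. Also, $\Gamma_k\ge1$ for every $k$, since both gaps equal $1$ when all $p_j=\mu$. Theorems 2, 4 and 6 therefore prove (1).

### 4.3 Two further examples

**Example 1** (No bound in the other direction). Take $n=1$ and $h=1$ above, so that $k=2$. Then (13) and (14) are equalities, and $\gamma_M/\gamma_S\to\alpha(1-\alpha)$ as $c\downarrow0$. This limit can be arbitrarily small. Slow mixing of MTM with different independent proposals is also discussed by Martino and Louzada (2017).

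**Example 2** (All orders at once). Take $k\ge2$ modes of mass $1$, let all $h_i=1$, and use each $q_i$ once. The IMH steps are then the Gibbs updates of the discrete pyramid model of He et al. (2016), whose slow systematic scan is known; see also Roberts and Rosenthal (2016).

Here $\rho_i=\varphi_i=1/k$, so $\operatorname{gap}(G_M)=1/k$. For any order, $G_S$ jumps to the next mode in the cycle at rate $1$, so $\operatorname{gap}(G_S)=1-\cos(2\pi/k)$. Thus $\gamma_M/\gamma_S\to c_k>k/(2\pi^2)$ as $c\downarrow0$, for all $k!$ orders. By symmetry $\theta_j=1/k$, also after the perturbation of Section 4.1. The limit $c_k$ is within $1$ of the limiting bound in Proposition 5.

## 5 Variants of the Comparison

### 5.1 Randomly chosen proposals

Suppose that each IMH step picks its proposal independently and uniformly from the list. Its kernel $\bar K=k^{-1}\sum_jK_j$ is a positive operator. By (3) with $b=k$, we have $I-A\le k(I-\bar K)$, a comparison of the kind proved by Pozza and Zanella (2024). It follows that

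$$
1-r(\bar K^k)\ge1-(1-\gamma_M/k)^k\ge(1-e^{-1})\gamma_M .
$$

The unbounded gains of Section 4 are therefore caused by the fixed order of Algorithm 2, and random choice of the proposals removes them.

### 5.2 Gibbs samplers

Let $P_1,\dots,P_N$ be the coordinate updates of a Gibbs sampler, with $N\ge2$. They are orthogonal projections on $\mathcal H$.

**Corollary 7.** *For any probability vector $\beta$, the gap $\gamma_\beta$ of the random scan $\sum_i\beta_iP_i$ satisfies*

$$
\|P_1\cdots P_N\|\le\exp\Big(-\frac{2\gamma_\beta}{N-1}\Big).
$$

*For each $N$, no larger constant than $2/(N-1)$ is valid for all targets and all $\beta$.*

*Proof.* The product $P_1\cdots P_NP_{N-1}\cdots P_2$ has $2(N-1)$ factors and spectral radius $\|P_1\cdots P_N\|^2$. Assign $\Phi=\beta_i(I-P_i)$ to the first occurrence of $P_i$, and $\Phi=0$ to any second occurrence. The projection case of Proposition 3 gives the inequality.

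For sharpness, use (12) with $n=N-1$, $h=1$ and $\alpha=1/2$. Identify the bridge with $0\in\{0,1\}^N$ and the modes with the unit vectors. By (8), the IMH steps are the coordinate updates. Each $W_j$ is constant, so (2) gives $A=\sum_j\theta_jK_j$, which is a random scan. The right side of (14) equals $(N-1)/4$, and $\gamma_S\sim-2\log\|P_1\cdots P_N\|$ as $c\downarrow0$. ∎

## 6 Concluding Remarks

With non-identical proposals, the largest ratio of the MTM-IS gap to the sequential IMH gap is $k/8$ up to an additive error of $2$. The preference for sequential IMH holds without any condition on the weights when the list has at most three runs, and it can fail from six trials on.

We have not decided whether $\Gamma_4$ and $\Gamma_5$ equal $1$. If the sequential sampler may use its best fixed order, Theorem 4 and Example 2 place the largest ratio between $k/(2\pi^2)$ and $k/8+2$. The leading constant for that problem also remains open.

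## Appendix A Detailed Proofs

Throughout, $vv^*$ denotes the positive rank-one operator defined by a vector $v$.

**Proof of Lemma 2.** Put $r=r(B_1B_2B_3)$. We may assume $r>0$.

*Step 1.* We show that

$$
r\le\|B_1+B_2+B_3\|^3/27.\tag{15}
$$

Take the vectors (5), and set $a_i=\langle f_{i-1},f_i\rangle>0$ and $v_i=f_i/\sqrt{a_i}$. The Cauchy–Schwarz inequality for the form of $B_i$ gives $v_iv_i^*\le B_i$. The Gram matrix $C$ of $v_1,v_2,v_3$ therefore satisfies

$$
\|C\|=\Big\|\sum_iv_iv_i^*\Big\|\le\Big\|\sum_iB_i\Big\| .
$$

Moreover,

$$
|C_{12}C_{23}C_{31}|=\frac{a_2}{\sqrt{a_1a_2}}\cdot\frac{a_3}{\sqrt{a_2a_3}}\cdot\frac{ra_1}{\sqrt{a_3a_1}}=r .
$$

Multiply the nonzero entries of a cyclic permutation matrix by phases to obtain a unitary $U$ with $\operatorname{tr}(CU)=|C_{12}|+|C_{23}|+|C_{31}|$. The Hermitian matrix $(U+U^*)/2$ has three eigenvalues in $[-1,1]$, and they sum to zero. Its positive eigenvalues thus sum to at most $1$. Since $C\ge0$,

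$$
|C_{12}|+|C_{23}|+|C_{31}|=\operatorname{tr}\Big(C\,\frac{U+U^*}2\Big)\le\|C\| .
$$

The scalar arithmetic–geometric mean inequality now gives (15).

*Step 2.* Let $z$ exceed the supremum in the lemma. The convex set of triples $(\omega(B_1),\omega(B_2),\omega(B_3))$ is disjoint from the open convex set

$$
\Omega=\{x\in(0,\infty)^3:x_1x_2x_3>z\}.
$$

By separation, there is a nonzero $t\in\mathbb R^3$ with $\sum_it_i\omega(B_i)\le\inf_{x\in\Omega}t\cdot x$ for every $\omega$. The infimum is finite, so all $t_i\ge0$, and it equals $3(zt_1t_2t_3)^{1/3}$. Hence

$$
\Big\|\sum_it_iB_i\Big\|\le3(zt_1t_2t_3)^{1/3}.
$$

No $B_i$ vanishes, so this forces all $t_i>0$. Applying (15) to the operators $t_iB_i$ gives $r\le z$. ∎

**Proof of Lemma 3.** By increasing the $\vartheta_i$, we may assume that they sum to $1$. Join consecutive lines by geodesics to form a closed curve of length $\ell$.

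*Case 1: $\ell<\pi$.* We adapt the classical midpoint argument for closed spherical curves (see Horn, 1971). Choose unit vectors $u,v$ whose lines cut the curve into two arcs of length $\ell/2$. Put $\delta=d(u,v)<\pi/2$, choose the phases so that $\langle u,v\rangle=\cos\delta$, and let $g=(u+v)/\|u+v\|$.

The operator $uu^*+vv^*$ has eigenvalue $1+\cos\delta$ on $g$ and is at most $1-\cos\delta$ on $g^\perp$. Therefore

$$
uu^*+vv^*\le(1-\cos\delta)I+2\cos\delta\;gg^* .
$$

Evaluate this at $e_i$, writing $x=d(e_i,u)$ and $y=d(e_i,v)$. Since $\cos^2x+\cos^2y-1=\cos(x+y)\cos(x-y)$, we get

$$
\cos(x+y)\cos(x-y)\le\cos\delta\,\cos\big(2d(g,e_i)\big).
$$

Here $x+y\le\ell/2<\pi/2$ and $|x-y|\le\delta$. Hence $\cos(2d(g,e_i))\ge\cos(\ell/2)$. Thus $d(g,e_i)\le\ell/4$ for every $i$, which proves the claim.

*Case 2: $\ell\ge\pi$.* Parametrize the curve by a circle of circumference $\ell$. The distance between two points of this circle is $\ell/2$ times the probability that a uniformly random semicircle contains exactly one of them. A fixed set separates two independent, identically distributed points with probability at most $1/2$. Since $d$ is at most the distance along the circle,

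$$
\sum_{i,j}\vartheta_i\vartheta_j\,d(e_i,e_j)\le\ell/4 .
$$

For $x\ge0$, we have $\sin^2x\le\pi x/4$. To check this, bound $\sin^2x$ by $x^2$ on $[0,\pi/4]$, by $x+1/2-\pi/4$ on $[\pi/4,4/\pi]$, and by $1$ beyond $4/\pi$. It follows that

$$
\sum_{i,j}\vartheta_i\vartheta_j\sin^2d(e_i,e_j)\le\pi\ell/16\le\ell^2/16 .
$$

Some $g=e_j$ therefore has the required property. ∎

**Proof of Proposition 5.** Follow the proof of Proposition 3 with $b=k$ and $\vartheta_i=1/k$ as far as (7). Put $\sigma=k^{-1}\sum_ie_ie_i^*$, and let $g$ be a unit eigenvector for its largest eigenvalue $1-\delta$. Then $k^{-1}\sum_i\sin^2d(g,e_i)=\delta$.

The Laplacian of the $k$-cycle has least nonzero eigenvalue $4\sin^2(\pi/k)$. We apply the resulting discrete Wirtinger inequality in the Hilbert–Schmidt norm, where $\|e_ie_i^*-e_{i-1}e_{i-1}^*\|_{HS}^2=2\sin^2d_i$. It gives

$$
1-\operatorname{tr}\sigma^2=\frac1k\sum_i\|e_ie_i^*-\sigma\|_{HS}^2\le c_kD^2 .
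$$

From $\operatorname{tr}\sigma^2\le1-\delta$ and (6), we get $\delta\le2c_kL$. From $\operatorname{tr}\sigma^2\le(1-\delta)^2+\delta^2$, we get $2\delta(1-\delta)\le c_kD^2$. Hence $\delta\le c'D^2/2$, where $c'=c_k/(1-2c_kL)$. By (7), the Cauchy–Schwarz inequality and (6),

$$
\gamma_M\le\big(V+\sqrt{c'/2}\,D\big)^2\le\frac{1+c'}2(2V^2+D^2)\le(1+c')L .\qquad∎
$$

## References

Atchadé, Y. F. and Perron, F. (2007). On the geometric ergodicity of Metropolis–Hastings algorithms. *Statistics*, 41:77–84.

Berberian, S. K. (1962). Approximate proper vectors. *Proceedings of the American Mathematical Society*, 13:111–114.

Bertholom, F., Douc, R., and Roueff, F. (2026). Theoretical comparison of independent-based samplers. arXiv:2612.35556.

Bhatia, R. and Kittaneh, F. (1990). On the singular values of a product of operators. *SIAM Journal on Matrix Analysis and Applications*, 11:272–277.

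Casarin, R., Craiu, R., and Leisen, F. (2013). Interacting multiple try algorithms with different proposal distributions. *Statistics and Computing*, 23:185–200.

Chlebicka, I., Łatuszyński, K., and Miasojedow, B. (2025). Solidarity of Gibbs samplers: the spectral gap. *Annals of Applied Probability*, 35.

Gaitonde, J. and Mossel, E. (2024). Comparison theorems for the mixing times of systematic and random scan dynamics. arXiv preprint.

He, B., De Sa, C., Mitliagkas, I., and Ré, C. (2016). Scan order in Gibbs sampling: models in which it matters and bounds on how much. *Advances in Neural Information Processing Systems*, 29.

Horn, R. A. (1971). On Fenchel's theorem. *American Mathematical Monthly*, 78:380–381.

Kato, T. (1976). *Perturbation Theory for Linear Operators*, 2nd edition. Springer.

Kurennoy, A., Yarullin, R., and Reid, F. (2026). Metropolis–Hastings dominates importance resampling for policy composition. arXiv:2610.03480.

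Liu, J. S. (1996). Metropolized independent sampling with comparisons to rejection sampling and importance sampling. *Statistics and Computing*, 6:113–119.

Liu, J. S., Liang, F., and Wong, W. H. (2000). The multiple-try method and local optimization in Metropolis sampling. *Journal of the American Statistical Association*, 95:121–134.

Martino, L. and Louzada, F. (2017). Issues in the multiple try Metropolis mixing. *Computational Statistics*, 32:239–252.

Pozza, F. and Zanella, G. (2024). On the fundamental limitations of multiproposal Markov chain Monte Carlo algorithms. arXiv:2410.23174.

Recht, B. and Ré, C. (2012). Toward a noncommutative arithmetic-geometric mean inequality: conjectures, case-studies, and consequences. *Proceedings of the 25th Conference on Learning Theory*.

Roberts, G. O. and Rosenthal, J. S. (2016). Surprising convergence properties of some simple Gibbs samplers under various scans. *International Journal of Statistics and Probability*, 5:51–60.

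Smith, R. L. and Tierney, L. (1996). Exact transition probabilities for the independence Metropolis sampler. Technical report.

Yang, X. and Liu, J. S. (2023). Convergence rate of multiple-try Metropolis independent sampler. *Statistics and Computing*, 33:79. arXiv:2111.15084.
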